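# The detection boundary for correlation between a sparse network and high-dimensional node covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for dependence between a network and its node covariates typically begin by estimating latent positions, which cannot be done consistently when degrees are bounded. We determine how strong a correlation must be for any test to detect it in this regime. We consider random dot product graphs on $n$ vertices with equal expected degrees, whose latent positions depend on $p$ Gaussian covariates through a linear model with coefficient of determination $r^2$. The detection boundary jumps at the weak recovery threshold of the network. Above the threshold, for generic directions of dependence, it is $r^2\asymp\sqrt p/n$, as if the latent positions were observed. Everywhere below the threshold it is $r^2\asymp\sqrt{p/n}$. In the latter phase we find the exact constant for $1\ll p\ll n$ and attain it with a spectral test. The main tool is a sharpness theorem: below the threshold, posterior overlaps are sub-Gaussian on the scale $n^{-1/2}$. For two communities, the exact boundary extends to $p$ proportional to $n$, which proves the threshold predicted by Duranthon and Zdeborová for the neural-prior stochastic block model with Gaussian weights.

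## 1 Introduction

Networks in sociology, biology and economics usually come with measurements on their nodes. Users of a social platform have profiles, proteins have functional annotations, and web pages have text. Often the first question about such data is whether these measurements are related to the pattern of edges at all.

Fuchs-Kreiß and Levin (2025) study this question when the covariates are high-dimensional. They model the network as a random dot product graph (RDPG; Athreya et al., 2018) and relate its latent positions to the covariates by regression or by canonical correlation analysis (CCA). They show that their statistics track the ones that would be computed from the true latent positions. Guarantees of this kind need large degrees, and many networks do not have them. The protein network in their paper, for instance, has 988 vertices and 2,455 edges, so its mean degree is about five.

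Our goal is to find the weakest correlation that can be detected in such a network, and hence the cost of not observing the latent positions. One might expect the cost to grow gradually as the mean degree $c$ falls. In terms of rates, it is incurred all at once, at the degree $c_*$ below which the latent positions cannot be estimated better than by guessing. The orders of magnitude are as follows.

| | $c<c_*$ | $c>c_*$ |
|---|---|---|
| Smallest detectable $r^2$ | $\sqrt{p/n}$ | $\sqrt p/n$ |
| Smallest detectable correlation when $p$ is fixed | $n^{-1/4}$ | $n^{-1/2}$ |
| Largest $p$ at which a fixed correlation is detectable | $n$ | $n^2$ |

**Contribution.** We prove this dichotomy for every $p$, for discrete and continuous latent distributions alike, although no formula for $c_*$ is known in general. Below $c_*$ and for $1\ll p\ll n$, we show that the boundary is exactly $n\chi r^4=p$, where $\chi$ is an explicit sum over paths, and we give a polynomial-time test that reaches it. For two communities we remove the restriction $p\ll n$. The lower bounds rest on a sharpness theorem for the weak recovery transition, which concerns the network alone.

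### 1.1 Prior Work

Tests of network dependence were proposed by Fosdick and Hoff (2015), Lee et al. (2019) and Fuchs-Kreiß and Levin (2025). These papers do not give lower bounds. When the response in a regression is observed, the rate $\sqrt p/n$ is classical (Ingster et al., 2010).

For two symmetric communities, $c_*$ is the Kesten–Stigum threshold (Massoulié, 2014; Mossel et al., 2015, 2018). With many communities it can be smaller (Banks et al., 2016). Closest to our sharpness theorem is the work of Mossel, Sly and Sohn (2025). Extending Coja-Oghlan et al. (2018), they show that below $c_*$, block models have vanishing overlaps and are contiguous to Erdős–Rényi graphs. We borrow from these papers the idea of restricting a second moment to small overlaps. Our argument needs large overlaps to be exponentially unlikely, because the likelihood ratio of the covariates gives them exponentially large weight. For dense spiked matrices, El Alaoui et al. (2020) obtained overlap bounds on the scale $n^{-1/2}$ by an interpolation method that is not available for sparse assortative graphs.

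Sharp thresholds are known for contextual block models (Deshpande et al., 2018; Lu and Sen, 2023), and computational thresholds for correlated spiked matrices (Li, 2025). The null hypothesis in those papers is pure noise. Here the network has the same structured law under both hypotheses, and only its dependence on the covariates is in question. Aubin et al. (2019) analyzed dense spiked matrices whose spike is generated from features. Duranthon and Zdeborová (2023) introduced the sparse counterpart and predicted its threshold by the non-rigorous cavity method.

Several other ideas in the proofs have precedents. Held-out edges are used to validate estimates by Hopkins and Steurer (2017) and Ding et al. (2025). Kanade et al. (2016) amplify a few revealed labels. Perry et al. (2018) bound second moments through sub-Gaussian overlaps. The transformation in (7) below adapts the spectral methods of Lu and Li (2020) and Mondelli and Montanari (2019) for phase retrieval.

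### 1.2 Roadmap and Notation

Section 2 describes the model and the tests. Section 3 states the results, and Section 4 discusses what remains open. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. The identity matrix is $I$, the matrix of ones is $J$, and $\lambda_{\max}$ denotes the largest eigenvalue. An event holds *with high probability* if its probability tends to one. Constants $C$ do not depend on $n$, $p$ or $r$ and may change from line to line.

## 2 Setup and Methodology

We observe an adjacency matrix $A\in\{0,1\}^{n\times n}$ and covariates $Z\in\mathbb R^{n\times p}$. The rows $X_i$ of the unobserved matrix $X\in\mathbb R^{n\times d}$ are i.i.d. with law $F$, which has mean zero and identity covariance. Given $X$, edges are independent of one another and of all other variables, with

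$$
\mathbb P(A_{ij}=1\mid X)=\frac cn\,W(X_i,X_j),\qquad W(x,x')=1+x^\top\Lambda x'. \tag{1}
$$

Here $c>0$ is fixed and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$.

This is an RDPG with latent positions $\sqrt{c/n}\,(1,\Lambda^{1/2}X_i)$, and every RDPG with equal expected degrees can be written in this form. Requiring equal expected degrees is the usual way to exclude latent structure that can be read from the degree sequence.

### 2.1 A Linear Model for the Latent Positions

Fix a joint law $\Gamma$ for a pair $(Y_i,X_i)$ with $Y_i\sim\mathcal N(0,1)$ and $X_i\sim F$. For $b\in\mathbb R^p$ with $r=\|b\|\le1$, let $\mathbb P_b$ be the law under which, independently for each $i$,

$$
Z_i\sim\mathcal N(0,I),\qquad Y_i=b^\top Z_i+\sqrt{1-r^2}\,E_i,\qquad X_i\sim\Gamma(\cdot\mid Y_i), \tag{2}
$$

where $E_i\sim\mathcal N(0,1)$ is independent of $Z_i$. This is the linear model of Fuchs-Kreiß and Levin (2025) with one canonical direction, followed by an arbitrary link $\Gamma$ that keeps the edge probabilities valid. With $\kappa=\mathbb E[Y_iX_i]\in\mathbb R^d$, the canonical correlation between $X_i$ and $Z_i$ is $r\|\kappa\|$.

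Neither the law of $A$ nor the law of $Z$ depends on $b$. Writing $b=rv$ with $\|v\|=1$, we can reverse (2) as

$$
Zv=rY+\sqrt{1-r^2}\,\zeta. \tag{3}
$$

Here $\zeta$ and the coordinates of $Z$ orthogonal to $v$ are i.i.d. standard Gaussian and independent of $(X,Y,A)$.

We test $H_0:b=0$, under which $A$ and $Z$ are independent. The minimax risk is

$$
\operatorname{Risk}_n(r)=\inf_\phi\Big\{\mathbb E_0\,\phi+\sup_{\|b\|=r}\mathbb E_b(1-\phi)\Big\},
$$

where $\phi=\phi(A,Z)\in[0,1]$ ranges over all tests. Risk tending to zero means that a consistent test exists. Risk tending to one means that no test improves on guessing.

### 2.2 Path Statistics

Vertices $i$ and $j$ at graph distance $\ell\ge1$ have asymptotically $\mathbb E[Y_iY_j]=a_\ell$, and a typical vertex has on average $c^\ell$ others at that distance. Here

$$
a_\ell=\kappa^\top\Lambda^\ell\kappa,\qquad\text{and we set}\qquad \chi=\sum_{\ell\ge1}c^\ell a_\ell^2 . \tag{4}
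$$

Our tests search for a combination of the covariates that has this pattern of correlation. They do not estimate $X$.

Fix integers $L$ and $\Delta$, and delete all edges at vertices whose degree exceeds $\Delta$. Let $A^{(\ell)}$ be the indicator matrix of pairs at distance exactly $\ell$ in the remaining graph, and put

$$
M=\sum_{\ell=1}^L a_\ell A^{(\ell)} . \tag{5}
$$

This matrix has zero diagonal and bounded spectral norm. When $1\ll p\ll n$, we fix a small $\tau>0$ and reject if

$$
\lambda_{\max}(Z^\top MZ)>(2+\tau)\sqrt p\,\|M\|_F . \tag{6}
$$

When $p$ is proportional to $n$, we first transform the spectrum of $M$. Let $M_+$ be obtained from $M$ by raising every eigenvalue below $-1$ to $-1$. Put

$$
N=\sqrt p\,M_+/\|M_+\|_F,\qquad T=N(I+N)^{-1}, \tag{7}
$$

and reject if $I+N$ is positive definite and

$$
\lambda_{\max}(Z^\top TZ)>\operatorname{tr}N+p+\tau n . \tag{8}
$$

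## 3 Main Results

The following assumption is in force throughout. The dimension $p=p_n\ge1$ and the signal $r=r_n\in[0,1]$ are arbitrary unless we say otherwise.

**Assumption 1.** The parameters $F,\Gamma,\Lambda$ and $c$ do not depend on $n$, and $\kappa\ne0$. On the support of $F$ we have $\|x\|\le K_F$ and $W(x,x')\ge w_0$, for constants $K_F<\infty$ and $w_0>0$.

To define the weak recovery threshold, let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $A$. The *overlap* is $R=X^\top X'/n\in\mathbb R^{d\times d}$. For $u\in\mathbb R^d$, put

$$
q_n(c,u)=\mathbb E(u^\top Ru)^2=n^{-2}\,\mathbb E\big\|\mathbb E[Xuu^\top X^\top\mid A]\big\|_F^2 . \tag{9}
$$

This measures how well $Xu$ can be estimated, up to sign, from the network. It is nondecreasing in $c$ by Jensen's inequality, since deleting edges at random lowers $c$.

We do not know that $q_n$ always converges. We therefore let $n$ run through any sequence along which $q_n(c,u)$ has a limit $q(c,u)$ for all $u$ and all rational $c$. Every sequence has such a subsequence, because $q_n(c,\cdot)$ is a quartic form with bounded coefficients.

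The set $\mathcal V_c=\{u:q(c,u)=0\}$ is a linear subspace. This follows from $(u+u')(u+u')^\top\preceq2uu^\top+2u'u'^\top$ and the monotonicity of the Frobenius norm on positive semidefinite matrices.

**Definition 3.1.** With $c$ ranging over the positive rationals, the *weak recovery threshold* and the *exceptional subspace* are

$$
c_*=\inf\{c:\mathcal V_c\ne\mathbb R^d\},\qquad \mathcal V=\bigcup_{c>c_*}\mathcal V_c .
$$

As a nested union of proper subspaces, $\mathcal V$ is a proper subspace. It is invariant under the orthogonal matrices that preserve $F$ and commute with $\Lambda$, so $\mathcal V=\{0\}$ when these act irreducibly. This covers $d=1$, symmetric block models, symmetric mixed-membership models and rotation-invariant models on a sphere.

### 3.1 The Rate of Detection

**Theorem 3.2.**

*(a) Suppose that $c>c_*$ and $\Lambda\kappa\notin\mathcal V$. Then $\operatorname{Risk}_n(r)\to1$ if $nr^2/\sqrt p\to0$, and $\operatorname{Risk}_n(r)\to0$ if $nr^2/\sqrt p\to\infty$.*

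*(b) Suppose that $c<c_*$. Then $\operatorname{Risk}_n(r)\to1$ if $nr^4/p\to0$, and $\operatorname{Risk}_n(r)\to0$ if $nr^4/p\to\infty$.*

The lower bounds are proved in Appendix C and the upper bounds in Appendix D. The rate in (b) is the rate in (a) with $n$ replaced by $\sqrt n$. For this problem, a network below the threshold is worth about $\sqrt n$ observed latent positions, and a network above it is worth a constant multiple of $n$.

### 3.2 The Exact Boundary

Theorem 3.6 below shows that $c<c_*$ implies $c\lambda_1^2<1$, so that $0<\chi<\infty$. Put

$$
\theta_n=n\chi r^4/p .
$$

**Theorem 3.3.** *Suppose that $c<c_*$ and $p\to\infty$.*

*(a) If $\liminf\theta_n>1$, then $\operatorname{Risk}_n(r)\to0$. For $L,\Delta$ large enough and then $\tau$ small enough, the test (6) is consistent when $p=o(n)$, and the test (8) is consistent when $p/n$ has a positive limit.*

*(b) If $\limsup\theta_n<1$ and $p=o(n)$, then $\liminf\operatorname{Risk}_n(r)>0$.*

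Part (a) is proved in Appendix D and part (b) in Appendix C.

To illustrate, suppose that $\Lambda=\lambda I$ and let $\varrho=r\|\kappa\|$ be the canonical correlation. The boundary is then

$$
\varrho^4=\frac pn\cdot\frac{1-c\lambda^2}{c\lambda^2},
$$

whatever the latent distribution and the link. Adjacent pairs contribute only a fraction $1-c\lambda^2$ of $\chi$, and longer paths supply the rest.

**Remark 3.4.** For $1\ll p\ll n$, the test needs little knowledge of the model. With any fixed nonzero weights in (5), the proof shows that $\lambda_{\max}(Z^\top MZ)/(\sqrt p\|M\|_F)\to2$ under the null. One may therefore maximize this ratio over a finite grid of weights without changing the critical value. Since $\|Z^\top Z/n-I\|=o_P(1)$, one may also replace $Z^\top MZ$ by $(Z^\top Z/n)^{-1}Z^\top MZ$. The resulting CCA-type statistic is invariant under invertible linear maps of the covariates, so their covariance need not be known.

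For two communities, the lower bound holds in every dimension $p\to\infty$. In the next statement, *weak recovery* of a vector means producing an estimate whose absolute cosine with it is bounded away from zero in expectation.

**Theorem 3.5.** *Let $d=1$, $\Lambda=\lambda\in(0,1)$ and $X_i=\operatorname{sign}(Y_i)$. Then $c_*=\lambda^{-2}$, and Theorem 3.3(b) holds without the condition $p=o(n)$.*

*Suppose further that $n/p\to\alpha\in(0,\infty)$, that $r\in(0,1]$ is fixed, and that $b$ is uniform on the sphere of radius $r$. Consistent testing, weak recovery of $b$ and weak recovery of $X$ from $(A,Z)$ are all possible in polynomial time if*

$$
c\lambda^2\Big(1+\frac{4\alpha r^4}{\pi^2}\Big)>1 .
$$

*All three are impossible for any procedure if the left side is less than one.*

A proof is given in Appendix E. The case $r=1$ is the neural-prior block model with Gaussian weights, and the threshold is the one predicted by Duranthon and Zdeborová (2023).

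### 3.3 Sharpness of the Weak Recovery Transition

The definition of $c_*$ says only that $R\to0$ below the threshold. This would leave room for an intermediate phase, with overlaps of order $n^{-1/4}$, say, and an intermediate detection rate. There is no such phase.

**Theorem 3.6.** *We have $0<c_*\le\lambda_1^{-2}$. For every $c<c_*$ there is a constant $C$ such that, for all large $n$ and all $x\ge0$,*

$$
\mathbb P(\|R\|_F>x)\le C\exp(-nx^2/C).
$$

The proof occupies Appendices A and B. Its main step shows that if large overlaps were not exponentially unlikely, a list of $e^{o(n)}$ posterior samples would contain a good estimate of $X$. A few more edges would then suffice to find that estimate.

### 3.4 Computation Below the Kesten–Stigum Threshold

The test behind Theorem 3.2(a) samples from the posterior and is not efficient. The next result suggests that this is unavoidable when $c_*<c<\lambda_1^{-2}$. Let $\bar{\mathbb P}$ be the average of $\mathbb P_b$ over the sphere of radius $r$. Let $\mathbb Q$ be the law under which $A$ is Erdős–Rényi with edge probability $c/n$ and $Z$ is an independent standard Gaussian matrix.

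**Proposition 3.7.** *Suppose that $c\lambda_1^2<1$, $p=o(n)$, $nr^4/p\to0$ and $D=o(n/\log n)$. Uniformly over statistics $\phi(A,Z)$ that have degree at most $D$ in the entries of $A$, with arbitrary dependence on $Z$,*

$$
|\bar{\mathbb E}\phi-\mathbb E_0\phi|\le o(1)\,(\mathbb E_{\mathbb Q}\phi^2)^{1/2}.
$$

A proof is given in Appendix F. This is low-degree evidence, in the sense of Hopkins and Steurer (2017), that efficient tests lose a factor $\sqrt n$ in $r^2$ in this range. It is not a proof of computational hardness.

## 4 Discussion and Conclusion

We have found the detection boundary for correlation between a sparse RDPG and its node covariates on both sides of the weak recovery threshold. Above it, an estimate of the relevant latent direction that is only slightly better than guessing already gives the rate available with observed latent positions. Below it, no embedding of the network is correlated with the latent positions, yet dependence can still be detected at a slower rate, and paths in the graph give an optimal test.

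Several cases are not covered. We have not treated $c=c_*$, or exceptional directions above $c_*$. Beyond two communities, our bounds need not match in the constant when $p$ is proportional to $n$. We have also not shown that $c_*$ is independent of the chosen sequence of $n$ in general. Unequal expected degrees, non-Gaussian covariates and several canonical directions are natural next steps.

## A Large Overlaps Are Exponentially Unlikely

Throughout the appendices $n$ is large, $W_{ij}=W(X_i,X_j)$, and $\pi_A$ is the conditional law of $X$ given $A$. We begin with two standard facts.

*Local structure.* For any fixed radius, the neighborhoods of two uniformly chosen vertices, marked by the $(X_i,Y_i)$, converge in total variation to independent marked Galton–Watson trees. This is the usual branching process coupling (see Bollobás et al., 2007). In particular, vertex averages of bounded local functions converge in probability to their means on the tree.

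Since $\int W(x,x')F(dx')=1$, the tree has Poisson$(c)$ offspring. Independently of its shape, the $X_i$ form a stationary reversible Markov chain on it with kernel $W(x,x')F(dx')$. For vertices at distance $\ell\ge1$, conditionally on the shape,

$$
\mathbb E[X_j\mid X_i]=\Lambda^\ell X_i,\qquad \mathbb E[Y_iY_j]=a_\ell . \tag{10}
$$

*Edge splitting.* Let $A$ have mean degree $c_1$, let $c_0<c_1$, and put $\delta=c_1-c_0$. Assign each edge independently to a graph $A'$ with probability $c_0/c_1$, and to $A''$ otherwise. Then $A'$ follows (1) with mean degree $c_0$. Given $(X,Y,A')$, the edges of $A''$ are independent with probabilities $(1-A'_{ij})\delta W_{ij}/(n-c_0W_{ij})$. Therefore

$$
\mathbb E[A''\mid X,Y,A']=\frac\delta n\big(J+X\Lambda X^\top\big)+\mathcal E,\qquad \sum_{i,j}|\mathcal E_{ij}|=O_P(1). \tag{11}
$$

**Lemma A.1.** *Fix $0<c_0<c_1$, a unit vector $u$ and $\epsilon>0$, and put $\epsilon'=\epsilon/(4\sqrt d)$. There are $\eta>0$ and $K<\infty$ with the following property. Suppose that at mean degree $c_0$, along some subsequence,*

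$$
\mathbb P(\|R^\top u\|\ge\epsilon)\ge e^{-\eta n}.
$$

*Then from a graph of mean degree $c_1$ and independent randomness one can construct $y_1,\dots,y_K\in[-K_F,K_F]^n$ such that, with high probability along that subsequence, $\max_k|y_k^\top Xu|\ge\epsilon'n$.*

*Proof.* Split the graph into $A'$ and $A''$. We build a long list of candidates from $A'$ and shorten it using $A''$.

*Step 1: concentration.* Define

$$
\Phi(A',X)=\log\int\exp\big\{-(\epsilon n-\|x^\top Xu\|)_+\big\}\,\pi_{A'}(dx)\le0 ,
$$

where $x$ ranges over $n\times d$ matrices. Adding the edge $ij$ multiplies the likelihood of $x$ by $c_0W(x_i,x_j)/(n-c_0W(x_i,x_j))$. This is within a constant factor of $1/n$, uniformly in $x$. After normalization the posterior density changes by a bounded factor, so $\Phi$ changes by at most $C$.

Expose the edges one at a time, given $X$. The martingale increment for $ij$ is a bounded multiple of $A'_{ij}-c_0W_{ij}/n$. Its conditional moment generating function at $|s|\le1$ is therefore at most $e^{Cs^2/n}$.

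Changing one row of $X$ changes the integrand by a bounded factor. Under the monotone coupling it also changes $O(1)$ edges in expectation. Thus $\mathbb E[\Phi\mid X]$ has bounded differences. Combining the two bounds,

$$
\mathbb E\,e^{s(\Phi-\mathbb E\Phi)}\le e^{Cs^2n}\qquad\text{for }|s|\le1 . \tag{12}
$$

*Step 2: the long list.* Take $\eta\le1$ and $s=\sqrt\eta$. Since $\Phi\le0$,

$$
e^{-\eta n}\le\mathbb Ee^{\Phi}\le\mathbb Ee^{s\Phi}\le\exp(s\,\mathbb E\Phi+C\eta n).
$$

Hence $\mathbb E\Phi\ge-(C+1)\sqrt\eta\,n$. Applying (12) at $-s$ gives $\Phi\ge-C_1\sqrt\eta\,n$ with high probability, where $C_1$ does not depend on $\eta$. On the other hand,

$$
e^\Phi\le\pi_{A'}\{x:\|x^\top Xu\|\ge\epsilon n/2\}+e^{-\epsilon n/2}.
$$

For small $\eta$, the posterior mass on the right is thus at least $\frac12e^{-C_1\sqrt\eta n}$ with high probability.

Draw $\lceil e^{2C_1\sqrt\eta n}\rceil$ independent samples from $\pi_{A'}$ and list all their columns. With high probability, the list contains a vector $y_*$ with $|y_*^\top Xu|\ge2\epsilon'n$.

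*Step 3: the short list.* For $y\in[-2K_F,2K_F]^n$, put

$$
m(y)=\frac{X^\top y}n,\qquad S(y)=\frac{y^\top(A''-\delta J/n)\,y}{\delta n},
$$

and let $\tau=\lambda_d\epsilon'^2/3$. By Bernstein's inequality, given $(X,Y,A')$, the statistic $S(y)$ is within $\tau/2$ of its mean except with probability $2e^{-n/C_2}$, where $C_2$ does not depend on $\eta$. For small $\eta$, (11) and a union bound show that with high probability

$$
|S(y-y')-m(y-y')^\top\Lambda\,m(y-y')|\le\tau
$$

for all $y,y'$ in the list.

Select a maximal sublist in which $S(y-y')>2\tau$ for all distinct pairs. On the event above, its points $\Lambda^{1/2}m(y)$ are $\sqrt\tau$-separated in a bounded subset of $\mathbb R^d$. So it has at most $K$ members, for a constant $K$. By maximality, some member $y_k$ has $S(y_*-y_k)\le2\tau$. Then $\lambda_d\|m(y_*-y_k)\|^2\le3\tau$, which gives $|y_k^\top Xu|\ge\epsilon'n$. Truncating the sublist or padding it with zeros gives exactly $K$ vectors. ∎

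**Lemma A.2.** *If $c<c_*$ and $\epsilon>0$, there is $\eta>0$ such that $\mathbb P(\|R\|_F\ge\epsilon)\le e^{-\eta n}$ for all large $n$.*

*Proof.* Choose a rational $c_1\in(c,c_*)$. If the claim fails, then some coordinate vector $u$ satisfies the hypothesis of Lemma A.1, with $c_0=c$ and with $\epsilon/\sqrt d$ in place of $\epsilon$. The resulting vectors have $\sum_k\mathbb E(y_k^\top Xu)^2\ge n^2/C$ along a subsequence. But conditioning on the graph of mean degree $c_1$ and using (9) gives

$$
\mathbb E(y_k^\top Xu)^2\le K_F^2n^2\,q_n(c_1,u)^{1/2}=o(n^2).
$$

This is a contradiction. ∎

**Lemma A.3.** *We have $c_*\le\lambda_1^{-2}$.*

*Proof.* Suppose that $\lambda_1^{-2}<c<c_*$, and let $x$ be the first column of $X$. For $\beta\in(0,1)$, draw $\sigma_i\in\{-1,0,1\}$ independently given $(X,A)$, taking the values $\pm1$ with probabilities $\beta(1\pm x_i/K_F)/2$. Put

$$
S_i=\frac{K_F}{\beta(c\lambda_1)^\ell}\sum_{j:\operatorname{dist}(i,j)=\ell}\sigma_j .
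$$

On the limiting tree, (10) gives $\mathbb E[x_iS_i]=1$. The expected number of ordered pairs at depth $\ell$ whose last common ancestor has depth $k<\ell$ is $c^{2\ell-k}$. Hence

$$
\mathbb ES_i^2=\frac{K_F^2}{\beta(c\lambda_1^2)^\ell}+\sum_{k=0}^{\ell-1}(c\lambda_1^2)^{-k}.
$$

For $\ell$ large, this is at most a constant $C_0$ that does not depend on $\beta$. Let $y_i$ be $S_i$ clipped to $[-2K_FC_0,2K_FC_0]$. Then $\mathbb E[x_iy_i]\ge1/2$ on the tree, so $\liminf\mathbb E[x^\top y]/n\ge1/2$ in the graph.

Let $x''$ be a conditionally independent copy of $x$ given $(A,\sigma)$. By the Cauchy–Schwarz inequality,

$$
\mathbb E[x^\top x'']=\mathbb E\|\mathbb E[x\mid A,\sigma]\|^2\ge\frac{(\mathbb E[x^\top y])^2}{\mathbb E\|y\|^2}\ge2\epsilon n,
$$

where $\epsilon>0$ does not depend on $\beta$. Thus $\mathbb P(x^\top x''\ge\epsilon n)\ge\epsilon/K_F^2$.

Let $P(\sigma\mid A)$ be the conditional mass function of $\sigma$, and let $h(\beta)$ be the entropy of $\sigma_1$. Then $\mathbb E[-\log P(\sigma\mid A)]\le nh(\beta)$. The posterior given $A$ dominates $P(\sigma\mid A)$ times the posterior given $(A,\sigma)$. With Markov's inequality, this gives

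$$
\mathbb P(R_{11}\ge\epsilon)\ge\mathbb E\big[P(\sigma\mid A)\,\mathbf 1\{x^\top x''\ge\epsilon n\}\big]\ge\frac{\epsilon}{2K_F^2}\exp\Big(-\frac{2K_F^2h(\beta)}{\epsilon}\,n\Big).
$$

Since $h(\beta)\to0$ as $\beta\to0$, this contradicts Lemma A.2. ∎

## B Proof of Theorem 3.6

Define an operator on $d\times d$ matrices by $HR=c\Lambda R\Lambda$. It is positive definite, with norm $c\lambda_1^2$.

Let $\mathbb E^{(t)}$ denote expectation when the pairs $(Y_i,Y_i')$ are i.i.d. standard Gaussian with correlation $t$, and $X_i$ and $X_i'$ are drawn independently from $\Gamma(\cdot\mid Y_i)$ and $\Gamma(\cdot\mid Y_i')$. An undecorated $\mathbb E$ still refers to conditionally independent copies given $A$.

Let $\mathcal L_X(A)=\mathbb P(A\mid X)/\mathbb Q(A)$ and $\mathcal L(A)=\mathbb P(A)/\mathbb Q(A)$.

**Lemma B.1.** *For $\delta>0$ we have $\mathbb P(\mathcal L<\delta)\le\delta$. For every nonnegative function $\Psi$ of $(X,Y,X',Y')$,*

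$$
\mathbb E\big[\Psi\,\mathbf 1\{\mathcal L\ge\delta\}\big]\le\frac C\delta\,\mathbb E^{(0)}\big[\Psi\,e^{n\langle R,HR\rangle/2}\big].
$$

*Proof.* The first claim holds because $\mathbb P(\mathcal L<\delta)=\mathbb E_{\mathbb Q}[\mathcal L\,\mathbf 1\{\mathcal L<\delta\}]$. By Bayes' rule, the left side of the second claim equals

$$
\mathbb E^{(0)}\Big[\Psi\;\mathbb E_{\mathbb Q}\big(\mathcal L_X\mathcal L_{X'}\mathcal L^{-1}\mathbf 1\{\mathcal L\ge\delta\}\big)\Big].
$$

Put $\omega_{ij}=\frac{c}{n-c}(X_i^\top\Lambda X_j)(X_i'^\top\Lambda X_j')$. Direct calculation gives

$$
\mathbb E_{\mathbb Q}[\mathcal L_X\mathcal L_{X'}]=\prod_{i<j}(1+\omega_{ij}),\qquad \sum_{i<j}\omega_{ij}=\frac n2\langle R,HR\rangle+O(1). \tag{13}
$$

The result follows from $1+\omega\le e^\omega$. ∎

**Lemma B.2.** *Let $\tilde H$ be a positive semidefinite operator on $d\times d$ matrices with $\|\tilde H\|<1$. Put $\tilde\chi=\langle\kappa\kappa^\top,\tilde H(I-\tilde H)^{-1}\kappa\kappa^\top\rangle$. For each $\eta>0$ there are $\epsilon,t_0,C>0$ such that, for $|t|\le t_0$,*

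$$
\mathbb E^{(t)}\big[e^{n\langle R,\tilde HR\rangle/2}\,\mathbf 1\{\|R\|_F\le\epsilon\}\big]\le C\exp\{n(\tilde\chi+\eta)t^2/2\}.
$$

*If $\tilde H=H$, then $\tilde\chi=\chi$.*

*Proof.* Under $\mathbb E^{(t)}$, the matrix $R$ is the average of the bounded i.i.d. matrices $\xi_i=X_iX_i'^\top$. Expand the first two conditional moments of $X_i$ given $Y_i$ in Hermite polynomials. This shows that $\xi_i$ has mean $\mu_t=t\kappa\kappa^\top+O(t^2)$ and covariance operator $I+O(|t|)$. By Taylor's theorem, for $\|\vartheta\|_F\le2\epsilon$,

$$
\log\mathbb E^{(t)}e^{\langle\vartheta,\xi_1\rangle}\le\langle\vartheta,\mu_t\rangle+\tfrac12(1+\tau)\|\vartheta\|_F^2,\qquad \tau=O(\epsilon+t_0). \tag{14}
$$

Let $g$ be a standard Gaussian $d\times d$ matrix. Then

$$
e^{n\langle R,\tilde HR\rangle/2}=\mathbb E_g\,e^{\sqrt n\langle\tilde H^{1/2}g,R\rangle}. \tag{15}
$$

Tilting by the integrand shifts the mean of $g$ to $\sqrt n\tilde H^{1/2}R$. When $\|R\|_F\le\epsilon$, the region $\|g\|_F\le2\epsilon\sqrt n$ therefore contributes at least half of (15).

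Restrict to this region, apply (14) with $\vartheta=\tilde H^{1/2}g/\sqrt n$, and then drop the restriction. The expectation in the lemma is at most

$$
2\,\mathbb E_g\exp\Big\{\sqrt n\langle\tilde H^{1/2}g,\mu_t\rangle+\frac{1+\tau}2\langle g,\tilde Hg\rangle\Big\}
=C\exp\Big\{\frac n2\big\langle\mu_t,\tilde H(I-(1+\tau)\tilde H)^{-1}\mu_t\big\rangle\Big\}.
$$

Taking $\epsilon$ and $t_0$ small gives the bound. The last claim follows from $\langle\kappa\kappa^\top,H^\ell\kappa\kappa^\top\rangle=c^\ell a_\ell^2$. ∎

*Proof of Theorem 3.6.* Lemma A.3 gives $c_*\le\lambda_1^{-2}$. Let $c<c_*$, and choose $\tau>0$ with $\|H\|+\tau<1$. Apply Lemma B.1, and then Lemma B.2 with $\tilde H=H+\tau I$ and $t=0$. For all $x\ge0$ and $\delta>0$,

$$
\mathbb P(\|R\|_F>x)\le\mathbb P(\|R\|_F>\epsilon)+\delta+\frac C\delta e^{-\tau nx^2/2}. \tag{16}
$$

Take $\delta=e^{-\tau nx^2/4}$ and bound the first term by Lemma A.2. Since $\|R\|_F\le K_F^2$, only $x\le K_F^2$ matters, and the tail bound follows.

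It remains to show that $c_*>0$. Hoeffding's lemma gives $\log\mathbb E^{(0)}e^{\langle\vartheta,\xi_1\rangle}\le K_F^4\|\vartheta\|_F^2/2$ for every $\vartheta$. If $(c\lambda_1^2+\tau)K_F^4<1$, the calculation in Lemma B.2 at $t=0$ therefore needs no truncation. Then (16) holds without its first term, and $R\to0$ in probability. Hence

$$
c_*\ge K_F^{-4}\lambda_1^{-2}, \tag{17}
$$

which completes the proof. ∎

## C Lower Bounds in Theorems 3.2 and 3.3

Let $v,v'$ be independent uniform unit vectors in $\mathbb R^p$, and put $s=v^\top v'$ and $t=r^2s$. The even moments of $\sqrt p\,s$ are at most those of a standard Gaussian. Hence

$$
\mathbb E\,e^{\theta ps^2/2}\le(1-\theta)^{-1/2}\qquad\text{for }0\le\theta<1. \tag{18}
$$

For $p\ge3$, the density of $s$ is at most $\sqrt p\,(1-s^2)^{(p-3)/2}$.

Let $h_\nu$, $\nu\in\mathbb N_0^n$, be the orthonormal Hermite polynomials on $\mathbb R^n$. Given $A$, the vector $Y$ has a bounded density with respect to the standard Gaussian law. By (3), the likelihood ratio of $(A,Z)$ is therefore

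$$
\frac{d\mathbb P_{rv}}{d\mathbb P_0}=\sum_\nu r^{|\nu|}\,\mathbb E[h_\nu(Y)\mid A]\;h_\nu(Zv).
$$

Let $\mathcal D=d\bar{\mathbb P}/d\mathbb P_0$ be its average over $v$. Note that $\mathbb E_0[\mathcal D\mid A]=1$. For $\delta\ge0$, orthogonality gives

$$
\mathbb E_0\big[\mathcal D^2\mathbf 1\{\mathcal L\ge\delta\}\big]=\mathbb Ef(t),\qquad f(t)=\sum_\nu t^{|\nu|}\,\mathbb E\Big[\mathbb E[h_\nu(Y)\mid A]^2\,\mathbf 1\{\mathcal L\ge\delta\}\Big]. \tag{19}
$$

Each expectation in the sum lies in $[0,1]$, so

$$
|f(t)|\le(1-|t|)^{-n}. \tag{20}
$$

Since $f(0)=\mathbb P(\mathcal L\ge\delta)$, the Cauchy–Schwarz inequality yields

$$
1-\operatorname{Risk}_n(r)\le\tfrac12\mathbb E_0|\mathcal D-1|\le\delta+\big(\mathbb Ef(t)-f(0)\big)^{1/2}. \tag{21}
$$

**Lemma C.1.** *Let $c<c_*$ and $\delta,\eta>0$. There are $t_0,C>0$ such that $f(t)\le C\exp\{n(\chi+\eta)t^2/2\}$ for $|t|\le t_0$.*

*Proof.* By Mehler's formula, $f(t)=\mathbb E[\Psi_t\mathbf 1\{\mathcal L\ge\delta\}]$, where

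$$
\Psi_t=(1-t^2)^{-n/2}\exp\Big\{\frac{2tY^\top Y'-t^2(\|Y\|^2+\|Y'\|^2)}{2(1-t^2)}\Big\}.
$$

This function is the density of the law defining $\mathbb E^{(t)}$ with respect to the law defining $\mathbb E^{(0)}$. Lemmas B.1 and B.2 therefore give the claimed bound for the contribution of $\{\|R\|_F\le\epsilon\}$.

For the complement, note that $\Psi_t\le(1-t^2)^{-n/2}\exp\{|t|(\|Y\|^2+\|Y'\|^2)/2\}$. Both $Y$ and $Y'$ are marginally standard Gaussian, so $\mathbb E\Psi_t^2\le e^{Cn|t|}$ for $|t|\le1/8$. By the Cauchy–Schwarz inequality and Lemma A.2, the contribution of $\{\|R\|_F>\epsilon\}$ is at most one once $t_0$ is small enough. ∎

**Lemma C.2.** *Suppose that $nr^4/p\to0$, and fix $t_0\in(0,1)$.*

*(i) We have $\mathbb E[(1-|t|)^{-n}\mathbf 1\{|t|>t_0\}]\to0$.*

*(ii) Let $\tilde f$ be a power series with nonnegative coefficients such that $\tilde f(x)\le Ce^{Cnx^2}$ for $|x|\le t_0$. Then $\mathbb E[(\tilde f(t)-\tilde f(0))\mathbf 1\{|t|\le t_0\}]\to0$.*

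*Proof.* The expectation in (i) vanishes unless $r^2>t_0$, and along those $n$ we have $p/n\to\infty$. Since $(1-|t|)^{-n}\le2^n(1-s^2)^{-n}$, it is at most

$$
2^{n+1}\sqrt p\,(1-t_0^2)^{(p-3)/2-n}\to0 .
$$

In (ii), the symmetry of $t$ lets us replace $\tilde f$ by its even part $\tilde f_e$. For $|x|\le n^{-1/2}$, nonnegativity of the coefficients gives $\tilde f_e(x)-\tilde f(0)\le nx^2\tilde f(n^{-1/2})$. For larger $|x|$ we have $nx^2\ge1$. Hence

$$
0\le\tilde f_e(x)-\tilde f(0)\le Cnx^2e^{Cnx^2}\qquad\text{for }|x|\le t_0 .
$$

Since $nt^2=(nr^4/p)\,ps^2$, the claim follows from (18). ∎

*Proof of the lower bounds in Theorem 3.2.* For (a), take $\delta=0$. The condition $nr^2/\sqrt p\to0$ implies $nr^4/p\to0$. By (20), Lemma C.2(i) with $t_0=1/2$, and (18),

$$
\mathbb Ef(t)\le\mathbb E\,e^{2nr^2|s|}+o(1)\to1=f(0).
$$

Now apply (21).

For (b), fix $\delta>0$. Lemmas C.1 and C.2, with (20), give $\mathbb Ef(t)-f(0)\to0$. By (21), $\liminf\operatorname{Risk}_n(r)\ge1-\delta$. Let $\delta\to0$. ∎

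*Proof of Theorem 3.3(b).* The hypotheses imply $r\to0$, so $|t|\le t_0$ for large $n$. Take $\delta=1/2$, and choose $\eta$ so that $\limsup n(\chi+\eta)r^4/p<1$. By Lemma C.1 and (18), the expectation in (19) is bounded. Every test then satisfies

$$
\bar{\mathbb E}\phi\le\tfrac12+C(\mathbb E_0\phi)^{1/2}. \tag{22}
$$

Its two error probabilities therefore have a sum bounded away from zero. ∎

## D Upper Bounds in Theorems 3.2 and 3.3

All the tests below are invariant under rotations of the covariates, so their power depends on $b$ only through $r$.

### D.1 Above the Threshold

*Proof of the upper bound in Theorem 3.2(a).* Choose $c_*<c_0<c_1<c$ with $c_0$ rational, and put $u=\Lambda\kappa/\|\Lambda\kappa\|$. Since $q(c_0,u)>0$, there is $\epsilon>0$ such that $\mathbb P(\|R^\top u\|\ge\epsilon)$ is bounded away from zero at mean degree $c_0$.

Split $A$ into $A'$, of mean degree $c_1$, and a remainder $A''$. Apply Lemma A.1 to $A'$ to obtain $y_1,\dots,y_K$. With $\delta=c-c_1$, put

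$$
\hat y_k=(A''-\delta J/n)\,y_k .
$$

Then $\|\hat y_k\|^2=O_P(n)$. Given $(X,Y,A')$ and the $y_k$, the variance of $Y^\top\hat y_k$ is at most $C\|Y\|^2$. By (11) and $X^\top Y/n\to\kappa$,

$$
Y^\top\hat y_k=\delta\,y_k^\top X\Lambda\kappa+o_P(n).
$$

Let $e_k=\hat y_k/\|\hat y_k\|$, taking any fixed unit vector if $\hat y_k=0$. It follows that $\max_k(Y^\top e_k)^2/n$ is bounded away from zero in probability.

Under the null, each $\|Z^\top e_k\|^2$ is chi-squared with $p$ degrees of freedom, and so equals $p+O_P(\sqrt p)$. Under the alternative, (3) gives

$$
\|Z^\top e_k\|^2\ge p+\tfrac12r^2(Y^\top e_k)^2-O_P(\sqrt p).
$$

Reject when $\max_k\|Z^\top e_k\|^2>p+(nr^2\sqrt p)^{1/2}$. This test is consistent when $nr^2/\sqrt p\to\infty$. ∎

### D.2 The Path Matrix

The rest of this appendix uses only that $c\lambda_1^2<1$. Put $\tau_L^2=\sum_{\ell>L}c^\ell a_\ell^2$.

**Lemma D.1.** *There are constants $\chi_{L,\Delta}$, tending to $\chi$ as $L,\Delta\to\infty$, such that $\|M\|_F^2/n$ and $Y^\top MY/n$ both tend to $\chi_{L,\Delta}$ in probability. Moreover, for every continuous function $h$,*

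$$
\big|Y^\top h(M)Y-\operatorname{tr}\{h(M)(I+M)\}\big|\le\tau_L\sqrt n\,\|h(M)\|_F+o_P(n). \tag{23}
$$

*Proof.* By local convergence, $\|A^{(\ell)}\|_F^2/n$ tends to a limit that is at most $c^\ell$ and increases to $c^\ell$ as $\Delta\to\infty$. The matrices $A^{(\ell)}$ have disjoint supports, which gives the claim about $\|M\|_F^2$.

Let $h$ be a polynomial of degree at most $k\ge1$. The entries of $h(M)$ are bounded local functions of the graph, and they vanish beyond distance $kL$ in the trimmed graph. Local convergence and (10) give

$$
Y^\top h(M)Y=\operatorname{tr}\Big\{h(M)\Big(I+\sum_{\ell=1}^{kL}a_\ell A^{(\ell)}\Big)\Big\}+o_P(n).
$$

Here the unbounded $Y_i$ may first be truncated at a large constant, since $\|h(M)\|$ is bounded.

The choice $h(x)=x$ gives the claim about $Y^\top MY$. Bounding the terms with $\ell>L$ by the Cauchy–Schwarz inequality gives (23) for polynomials. Uniform approximation on an interval containing the spectrum of $M$ extends it to continuous $h$. ∎

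Let $G$ be a standard Gaussian $n\times p$ matrix and let $\tilde M$ be a fixed symmetric matrix. The Hanson–Wright inequality and a net argument (Vershynin, 2018) give, with probability at least $1-2e^{-x}$,

$$
\|G^\top\tilde MG-(\operatorname{tr}\tilde M)I\|\le C\big(\sqrt{p+x}\,\|\tilde M\|_F+(p+x)\|\tilde M\|\big). \tag{24}
$$

Write $z=Zv$. By (3), for any symmetric $\tilde M$ of bounded norm that is a function of $A$,

$$
z^\top\tilde Mz-\operatorname{tr}\tilde M=r^2(Y^\top\tilde MY-\operatorname{tr}\tilde M)+O_P(\sqrt n). \tag{25}
$$

*Proof of the upper bound in Theorem 3.2(b).* Choose $L,\Delta$ with $\chi_{L,\Delta}>0$. The condition $nr^4/p\to\infty$ implies $p=o(n)$. Under the null, (24) gives $\|Z^\top MZ\|=O_P(\sqrt{np})$. Under the alternative, (25) and Lemma D.1 give

$$
\lambda_{\max}(Z^\top MZ)\ge z^\top Mz=(\chi_{L,\Delta}+o_P(1))\,nr^2 .
$$

This is of larger order than $\sqrt{np}$, so a threshold between the two orders gives a consistent test. ∎

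### D.3 Two Random Matrix Lemmas

A GOE matrix is a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ above it.

**Lemma D.2.** *Let $p\to\infty$ with $p=o(n)$, and let $\tilde M$ be symmetric with bounded norm. Then $G$ can be coupled with a GOE matrix $\Xi$ so that*

$$
\big\|G^\top\tilde MG-(\operatorname{tr}\tilde M)I-\|\tilde M\|_F\,\Xi\big\|=o_P(\sqrt{np}).
$$

*Proof.* First let $\tilde M$ be a projection of rank $m\asymp n$. The empirical spectral law of $(G^\top\tilde MG-mI)/\sqrt{mp}$ tends to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). The singular values of an $m\times p$ Gaussian matrix lie within $\sqrt p+O_P(1)$ of $\sqrt m$ (Davidson and Szarek, 2001), so the extreme eigenvalues tend to $\pm2$.

Both statements also hold for $\Xi/\sqrt p$. The ordered eigenvalues of the two matrices are therefore uniformly $o_P(1)$ apart. Both laws are orthogonally invariant, so we may give the two matrices the same eigenvectors. This proves the lemma for projections.

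In general, fix $\tau>0$ and round the eigenvalues of $\tilde M$ to multiples of $\tau$. Replace by zero any rounded value with multiplicity below $\tau^3n$. This changes $\tilde M$ by at most $C\tau\sqrt n$ in Frobenius norm, which by (24) costs $C\tau\sqrt{np}$ in the conclusion. The rounded matrix is a finite linear combination of mutually orthogonal projections. These give independent GOE matrices, and a linear combination of independent GOE matrices is a multiple of one. Let $\tau\to0$ slowly. ∎

**Lemma D.3.** *Let $p/n\to\gamma\in(0,\infty)$, and fix $\epsilon,C_0>0$. Suppose that a nonrandom symmetric matrix $N$ and a nonrandom vector $z$ satisfy*

$$
-(1+\epsilon)^{-1}I\preceq N\preceq C_0I,\quad \|N\|_F^2=p,\quad \|z\|^2\le2n,\quad z^\top Nz\ge\operatorname{tr}N+(1+\epsilon)p .
$$

*Put $T=N(I+N)^{-1}$ and $\mu=\operatorname{tr}N+p+\tau n$. For all sufficiently small fixed $\tau>0$, depending only on $\gamma,\epsilon$ and $C_0$, the following hold with high probability.*

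*(i) If $G$ is standard Gaussian with $n$ rows and at most $p$ columns, then $\lambda_{\max}(G^\top TG)\le\mu-\tau n/2$.*

*(ii) If $G$ has $p-1$ columns, then $\lambda_{\max}([z\;G]^\top T[z\;G])>\mu$.*

*Proof.* By rotation invariance, we may take $N$ and $T$ to be diagonal. The diagonal entries $T_k$ are bounded, and they are bounded above by a constant less than one.

(i) Let $g$ and $h$ be independent standard Gaussian vectors with the lengths of a row and a column of $G$, respectively. Gordon's min–max inequality (Gordon, 1985; Thrampoulidis et al., 2015) implies that, for every closed set $\mathcal K\subset\mathbb R^n$,

$$
\mathbb P(Gw\in\mathcal K\text{ for some unit vector }w)\le2\,\mathbb P\big(\operatorname{dist}(h,\mathcal K)\le\|g\|\big).
$$

To see this, apply it to $\min_{\|w\|=1,\,y\in\mathcal K}\max_{\|u\|=1}u^\top(Gw-y)$, first for compact $\mathcal K$.

Take $\mathcal K=\{y:y^\top Ty\ge\mu-\tau n/2\}$. Completing the square gives $y^\top Ty\le\|y-h\|^2+h^\top Nh$. The probability that (i) fails is therefore at most

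$$
2\,\mathbb P\big(\|g\|^2+h^\top Nh\ge p+\operatorname{tr}N+\tau n/2\big),
$$

which is exponentially small in $n$.

(ii) Let $g_k$ be the rows of $G$. Put $S=G^\top TG$ and $S_k=S-T_kg_kg_k^\top$. The argument for (i) applies to each $S_k$. With high probability, then, $\|G\|^2\le Cn$ and all the resolvents

$$
U=(\mu I-S)^{-1},\qquad U_k=(\mu I-S_k)^{-1}
$$

are positive definite with norm at most $2/(\tau n)$. On this event $m=\operatorname{tr}U$ is bounded away from zero and infinity, and $m-\operatorname{tr}U_k=T_kg_k^\top U_kUg_k=O(1/n)$.

The Hanson–Wright inequality and a union bound show that $m_k=g_k^\top U_kg_k$ equals $m+o_P(1)$, uniformly in $k$. Likewise $\max_{k\ne l}|g_l^\top U_kg_k|=o_P(1)$, because this quantity is Gaussian with variance $O(1/n)$ given the rows other than $g_k$.

Put $u_{kl}=g_k^\top Ug_l$. The identity $U_kg_k=(1-T_km_k)Ug_k$ shows that $1-T_km_k=m_k/u_{kk}$, which is positive and bounded away from zero. Hence, uniformly in $k$,

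$$
u_{kk}=\frac m{1-T_km}+o_P(1),\qquad \max_{k\ne l}|u_{kl}|=o_P(1). \tag{26}
$$

We next locate $m$. For $x>\max(0,\max_kT_k)$, define

$$
\psi(x)=xp+\sum_k\frac{xT_k}{x-T_k}.
$$

This function is convex, with $\psi(1)=p+\operatorname{tr}N$ and $\psi'(1)=p-\|N\|_F^2=0$. Also $\psi''\ge n/C$ on a fixed neighborhood of $1$. With high probability $1/m$ lies in the domain of $\psi$, since all $1-T_km$ are positive.

The identity $\mu m-(p-1)=\sum_kT_ku_{kk}$ and (26) give

$$
\psi(1/m)=\mu+o_P(n)=\psi(1)+\tau n+o_P(n).
$$

For small $\tau$ it follows that $|m-1|\le C\sqrt\tau$ with high probability, where $C$ does not depend on $\tau$.

By the Schur complement formula, (ii) holds as soon as

$$
z^\top Tz+z^\top TGUG^\top Tz>\mu . \tag{27}
$$

Changing the signs of rows of $G$ preserves both $U$ and the law of $G$. Averaged over these signs, the square of $\sum_{k\ne l}z_kz_lT_kT_lu_{kl}$ is at most $C\|z\|^4\max_{k\ne l}u_{kl}^2=o_P(n^2)$. By (26), the left side of (27) therefore equals

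$$
\sum_k\frac{z_k^2T_k}{1-T_km}+o_P(n)\ \ge\ z^\top Nz-C\sqrt\tau\,n-o_P(n).
$$

This exceeds $\mu$ with high probability when $\tau$ is small. ∎

### D.4 Proof of Theorem 3.3(a)

The hypothesis implies $p\le n\chi$ for large $n$. By passing to subsequences, we may assume that $p/n$ converges and that $\theta_n\to\theta\in(1,\infty]$. In a basis that begins with $v$, write $Z=[z\;G]$. Then $G$ is standard Gaussian and independent of $(A,z)$.

*The case $p=o(n)$.* For a GOE matrix $\Xi$ and a unit vector $v$, the eigenvalue $\lambda_{\max}(\Xi/\sqrt p+\beta vv^\top)$ tends in probability to $2$ if $\beta=0$, and to $\beta+1/\beta$ if $\beta>1$ (Benaych-Georges and Nadakuditi, 2011). By Lemma D.2, the test (6) thus has vanishing size. If $\theta=\infty$, its power tends to one by the proof of Theorem 3.2(b).

If $\theta<\infty$, then $r\to0$. By (3), (25) and Lemma D.1,

$$
\frac{\|Mz\|}{\|M\|_F}\to1,\qquad \frac{z^\top Mz}{\sqrt p\,\|M\|_F}\to\beta=\sqrt{\theta\chi_{L,\Delta}/\chi}
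$$

in probability. For $L$ and $\Delta$ large we have $\beta>1$.

Condition on $(A,z)$, and put $e=Mz/\|Mz\|$ and $\tilde M=(I-ee^\top)M(I-ee^\top)$. The off-diagonal block of $Z^\top MZ$ is $\|Mz\|\,G^\top e$, and the standard Gaussian vector $G^\top e$ is independent of $G^\top\tilde MG$. The matrix $M-\tilde M$ has bounded norm and rank at most two, so $\|G^\top(M-\tilde M)G\|=O_P(p)$.

Applying Lemma D.2 to $\tilde M$, we obtain a coupling under which

$$
\frac{Z^\top MZ}{\sqrt p\,\|M\|_F}=\frac{\Xi}{\sqrt p}+\beta vv^\top+o_P(1)
$$

in spectral norm. The largest eigenvalue tends to $\beta+1/\beta$, which exceeds $2+\tau$ for small $\tau$.

*The case $p/n\to\gamma>0$.* We verify the hypotheses of Lemma D.3. Let $h(x)=(-1-x)_+$, so that $h(M)=M_+-M\succeq0$. Then $Y^\top h(M)Y\ge0$, while $\operatorname{tr}\{h(M)(I+M)\}=-\|h(M)\|_F^2$. By (23),

$$
\|M_+-M\|_F\le(\tau_L+o_P(1))\sqrt n .
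$$

In particular $\|M_+\|_F\ge(\sqrt{\chi_{L,\Delta}}-\tau_L-o_P(1))\sqrt n$. Applying (23) again, now with $h(x)=\max(x,-1)$, gives

$$
Y^\top M_+Y-\operatorname{tr}M_+\ge\|M_+\|_F\big(\|M_+\|_F-2\tau_L\sqrt n\big)-o_P(n).
$$

With (7) and (25), this yields

$$
z^\top Nz-\operatorname{tr}N\ge r^2\sqrt{np}\,\big(\sqrt{\chi_{L,\Delta}}-3\tau_L\big)-o_P(n).
$$

Since $\theta>1$, we can choose $L,\Delta$ and $\epsilon>0$ so that the right side is at least $(1+\epsilon)p$ with high probability. As $r\le1$, the same choice gives $\|M_+\|_F\ge(1+\epsilon)\sqrt p$, and hence $N\succeq-(1+\epsilon)^{-1}I$. The norm of $N$ is bounded, and $\|z\|^2\le2n$ with high probability.

Now apply Lemma D.3(i) under the null, conditionally on $A$, and Lemma D.3(ii) under the alternative, conditionally on $(A,z)$. This shows that the test (8) is consistent. ∎

## E Proof of Theorem 3.5

Here $K_F=1$, so Lemma A.3 and (17) recover the known value $c_*=\lambda^{-2}$. Put $h=c\lambda^2$. We have $\kappa^2=2/\pi$, so for $h<1$,

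$$
\chi=\frac4{\pi^2}\cdot\frac h{1-h}.
$$

For $h<1$, the inequality in the theorem is therefore equivalent to $\lim\theta_n>1$.

*Impossibility of testing.* Let $h<1$, $p\to\infty$ and $\limsup\theta_n<1$. We use the notation of Appendix C. Under $\mathbb E^{(t)}$, the products $X_iX_i'$ are i.i.d. signs with mean $\mu_t=(2/\pi)\arcsin t$. By Hoeffding's lemma, (14) holds for every $\vartheta$ with $\tau=0$. So (15) gives, without truncation,

$$
\mathbb E^{(t)}e^{nhR^2/2}\le(1-h)^{-1/2}\exp\{n\chi(\arcsin t)^2/2\}.
$$

By convexity, $|\arcsin(r^2s)|\le r^2|\arcsin s|$. The angle $\varphi=\arcsin s$ has density at most $\sqrt p\cos^{p-2}\varphi\le\sqrt p\,e^{-(p-2)\varphi^2/2}$. Averaging over $s$,

$$
\mathbb E\,\mathbb E^{(t)}e^{nhR^2/2}\le C\sqrt p\int_{\mathbb R}\exp\{-(p-2-\theta_np)\varphi^2/2\}\,d\varphi\le C . \tag{28}
$$

By Mehler's formula and Lemma B.1, the expectation in (19) is bounded for $\delta=1/2$. Thus (22) holds, and no test is consistent.

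*Impossibility of recovery.* Let $(v,X)$ and $(v',X')$ be conditionally independent copies given $(A,Z)$ under $\bar{\mathbb P}$, with overlaps $s=v^\top v'$ and $R=X^\top X'/n$. Repeat the proof of Lemma B.1 with $d\bar{\mathbb P}/d\mathbb Q$ in place of $\mathcal L$. Two label vectors generated from the same $Z$, with directions $v$ and $v'$, have the law defining $\mathbb E^{(t)}$. We obtain

$$
\bar{\mathbb P}(|s|+|R|>\epsilon)\le\delta+\frac C\delta\,\mathbb E\,\mathbb E^{(t)}\big[e^{nhR^2/2}\,\mathbf 1\{|s|+|R|>\epsilon\}\big].
$$

Under the law on the right, both $s$ and $R$ tend to zero in probability. The bound (28) remains true with a slightly larger $h$, so the last expectation tends to zero by Hölder's inequality. Letting $\delta\to0$ gives $\bar{\mathbb E}s^2\to0$ and $\bar{\mathbb E}R^2\to0$.

Any unit estimator $\hat v$ then satisfies

$$
\bar{\mathbb E}(\hat v^\top v)^2\le\bar{\mathbb E}\big\|\bar{\mathbb E}[vv^\top\mid A,Z]\big\|_F\le(\bar{\mathbb E}s^2)^{1/2}\to0 .
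$$

The same argument applies to $X/\sqrt n$.

*Achievability.* If $h\ge1$, delete edges at random so that $h$ is slightly below one. We may thus assume $h<1$ and $\lim\theta_n>1$. Theorem 3.3(a) gives a consistent test.

Let $\hat v$ be a leading unit eigenvector of $Z^\top TZ$. Since $\|Z^\top TZ\|\le Cn$ with high probability, the two parts of Lemma D.3 give

$$
\mu<\hat v^\top Z^\top TZ\,\hat v\le\mu-\tau n/2+Cn|\hat v^\top v| .
$$

Hence $|\hat v^\top v|$ is bounded away from zero with high probability.

To recover $X$, hold out a small fixed fraction of the vertices, so that the remaining data still lie above the threshold, and compute $\hat v$ from those data. For each held-out vertex put $\hat X_i=\operatorname{sign}(\hat v^\top Z_i)$, and put $\hat X_i=0$ otherwise. Given $v$ and $\hat v$, the held-out products $X_i\hat X_i$ are i.i.d. with mean $(2/\pi)\arcsin(r\,\hat v^\top v)$. The law of large numbers completes the proof. ∎

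## F Proof of Proposition 3.7

Expand $d\mathbb P_b/d\mathbb Q$ in the orthonormal basis of products of standardized edges, and keep the terms of degree at most $D$. The coefficient of an edge set $\mathcal S$ is

$$
\mathbb E_b\Big[\prod_{ij\in\mathcal S}\sqrt{\tfrac c{n-c}}\;X_i^\top\Lambda X_j\;\Big|\;Z\Big].
$$

The inner product in $L^2(\mathbb Q)$ of the truncated expansions for $b$ and $b'$ is therefore $f_D(b^\top b')$, where

$$
f_D(t)=\mathbb E^{(t)}\sum_{k\le D}e_k .
$$

Here $e_k$ is the $k$-th elementary symmetric polynomial in the variables $\omega_{ij}$ of (13). Expanding each coefficient in Hermite polynomials, as in (19), shows that $f_D$ is a power series with nonnegative coefficients. By the Cauchy–Schwarz inequality,

$$
|\bar{\mathbb E}\phi-\mathbb E_0\phi|^2\le\big(\mathbb Ef_D(t)-f_D(0)\big)\,\mathbb E_{\mathbb Q}\phi^2 .
$$

Since $r\to0$, Lemma C.2(ii) reduces the claim to the bound $f_D(t)\le Ce^{Cnt^2}$ for small $|t|$.

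Choose $\eta>0$ with $(1+\eta)c\lambda_1^2<1$. For complex $w$ with $|w|=1+\eta$, (13) and $\sum\omega_{ij}^2=O(1)$ give

$$
\Big|\prod_{i<j}(1+w\omega_{ij})\Big|\le\exp\Big\{\operatorname{Re}(w)\sum_{i<j}\omega_{ij}+\frac{|w|^2}2\sum_{i<j}\omega_{ij}^2\Big\}\le Ce^{(1+\eta)n\langle R,HR\rangle/2}.
$$

By Cauchy's estimate, $\sum_k|e_k|$ obeys the same bound with a larger constant. Lemma B.2 with $\tilde H=(1+\eta)H$ then controls the contribution of $\{\|R\|_F\le\epsilon\}$ to $f_D(t)$.

For small $|t|$, Hoeffding's inequality shows that the complementary event has probability at most $e^{-n/C}$. On that event, $\sum_{k\le D}|e_k|\le(Cn)^{D+1}=e^{o(n)}$. Its contribution therefore tends to zero, which proves the required bound. ∎
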